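# The label complexity of the balancing principle in distance-regularized domain adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The balancing principle tunes one regularization parameter in domain adaptation without target labels, at the cost of a constant factor in a target error bound. We ask how many labels it saves. We allow any partially ordered set of $N$ configurations, such as a grid of several penalty weights, and a budget of $n$ actively queried target labels. Let $W$ be the largest number of pairwise incomparable configurations. A finite factor is attainable if and only if $n\ge W-1$, and $O(W)$ labels give the factor 2. Progress then almost stops: for $W\ll n\le 2N/3$, the optimal factor is $2-(1+o(1))\,n/N$. More generally, for $n\gg W$ it approaches an explicit function of $n/N$ that does not depend on the order. This function equals $9/8$ at one label per configuration. The upper bounds hold for every metric loss. The lower bounds hold for binary classification and also cover aggregation.

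## 1 Introduction

*Distance-regularized domain adaptation* trains a model by adding, to its source error, a weighted distance between source and target features. The weight has a large effect on the target error, and validating it would require target labels.

Zellinger et al. [1] replace these labels by an assumption on the *order* of the candidate weights. Their target error bound has an observable term, which decreases with the weight, and an unobservable term, which they replace by its least non-decreasing majorant. Their balancing principle for domain adaptation (BPDA) comes within a constant factor of the smallest sum of the two.

Two difficulties remain. First, their guaranteed factor is at least 6, which is large for a classification error. Second, practitioners tune several weights and compare several methods, so the candidates are only partially ordered. For several weights, the supplement of [1] suggests balancing one after another. An obvious remedy for both difficulties is to label a few target inputs.

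In this work, we determine how many labels are needed. The order assumption reduces this number from the size of the candidate set to its *width*, and the price of the reduction is a factor of exactly 2. For long grids, every smaller factor requires labels in proportion to the number of candidates, and we compute the constant of proportionality.

## 2 Summary of results

**Notation** Let $p_T$ be the target input distribution, $l_T$ the target labeling function and $L$ a metric on the labels, for example the 0-1 loss. The *cross-error* of two models is $d(f,g):=\mathbb E_{x\sim p_T}L(f(x),g(x))$, and the target error is $\varepsilon(f):=d(f,l_T)$.

**Learning setup** Let $P$ be a finite partially ordered set of size $N$. Its width $W$ is the largest size of an antichain, i.e., of a set of pairwise incomparable elements. Each $p\in P$ indexes a trained model $f_p$. The main example is $P\subset[0,\infty)^m$, ordered coordinatewise, with $f_p=g_p\circ\phi_p$ solving

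$$\min_{g\in\mathcal G,\ \phi\in\Phi}\ \varepsilon_S(g\circ\phi)+\sum_{k=1}^m p_k\,\Omega_k(\phi).\tag{1}$$

Here $\varepsilon_S$ is the source error and the $\Omega_k$ are distances between source and target features. We assume only a bound

$$\varepsilon(f_p)\le D(p)+E(p)\qquad(p\in P),\tag{2}$$

where $D>0$ is known and non-increasing, and $E\ge0$ is unknown. As in [1], the benchmark is

$$\rho:=\min_{p\in P}\big(D(p)+\overline E(p)\big),\qquad \overline E(p):=\max_{r\le p}E(r).$$

We denote a minimizer by $p^*$. The setting of [1] is a chain, i.e., $W=1$.

**Problem** A *rule with budget $n$* sees the models, $D$, $p_T$ and the source data. It queries $l_T$ at no more than $n$ adaptively chosen inputs and returns any predictor $\hat f$. It may randomize. We study the *optimal oracle factor*

$$R(P,n):=\inf_{\text{rules}}\ \sup_{\text{instances of (2)}}\ \frac{\mathbb E\,\varepsilon(\hat f)}{\rho}.$$

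**Approach** We split $P$ into $W$ chains and compute a label-free *anchor* in each. Labels are used to scan each chain for a model that beats its anchor, and then to run a tournament between the chains. The anchors leave no room for error at the factor 2, and every noisy comparison loses a little. We therefore follow each round with a randomized *repair*, whose expected gain pays for the loss. The subroutines and the constant $\zeta$ are defined in Sections 3 and 4.2.

> **Algorithm 1: Balancing with target labels**
>
> **Input:** models $(f_p)$, $D$, $p_T$, an accuracy $\beta$ and a scanning rate $\theta$.
>
> **Initialization:** Partition $P$ into $W$ chains. Each chain $Q$ forms a group, represented by the model $\mathrm{Repair}(\mathrm{Scan}(Q),\{Q\},\sigma_Q,1)$.
>
> **For** $r=1,\dots,\lceil\log_2W\rceil$: Put $w_r:=2^{-r/4}$ and pair up the groups, leaving at most one unchanged. Merge each pair, with representatives $h',h''$, into a group $\mathcal C$ represented by
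> $$\mathrm{Repair}\big(\mathrm{Duel}_{\zeta w_r}(h',h''),\ \mathcal C,\ d(h',h''),\ w_r\big).$$
>
> **Return** the representative of the last group.

**Properties of Algorithm 1**

- It returns one of the given models. It needs no bound on $E$, no condition on the grid spacing and no density ratio.
- On a chain, it attains the factor 2 with an absolute constant number of labels, however long the grid and however small $\rho$.
- As $n/W\to\infty$, its improvement over the factor 2 is optimal to first order, even among rules that aggregate or retrain.

**Related work** The balancing principle goes back to Lepskii [2]. See [3] for its oracle form, [4] for metric spaces and [5] for two regularization parameters. Our label-free steps adapt the pairwise comparisons of Goldenshluger and Lepski [6]. These works have no label budget. Dinu et al. [7] aggregate models without target labels, assuming covariate shift and a bounded density ratio. Their factor 2 concerns squared excess risk and is unrelated to ours. Hanneke et al. [8] study selection among nested classes from randomly sampled source and target labels.

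Comparing two classifiers where they disagree is standard in active learning [9, 10]. Given a bound $\eta$ on the best error among $N$ classifiers, Price and Zhou [10] obtain error $4\eta$ from $O(N\log N)$ labels with constant probability. They also give an algorithm that is instance-optimal up to a logarithmic factor in the labels and large constant factors in the error. Such constants are what we resolve here. Tournaments with increasingly accurate rounds come from [11], and our lower bounds build on the disjoint-region argument of [12]. To our knowledge, the role of the width, the threshold at 2 and the limiting curve are new.

## 3 Preliminaries

**An accompanying target error bound** For the 0-1 loss, Eq. (2) holds with the disparity discrepancy of [13],

$$D(p)=\max_{g\in\mathcal G}\big[d(g\circ\phi_p,f_p)-d_S(g\circ\phi_p,f_p)\big],\qquad E(p)=\varepsilon_S(f_p)+\min_{g\in\mathcal G}(\varepsilon_S+\varepsilon)(g\circ\phi_p),\tag{3}$$

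where $d_S$ is the source cross-error.

**Comparing models with labels** Suppose $d(f,g)>0$. Draw $x$ with density $L(f(x),g(x))/d(f,g)$ with respect to $p_T$, and query $y=l_T(x)$. The *score*

$$Z(f,g):=\frac{L(f(x),y)-L(g(x),y)}{L(f(x),g(x))}$$

lies in $[-1,1]$ and has mean $(\varepsilon(f)-\varepsilon(g))/d(f,g)$. All scores use fresh draws. Put $\kappa(s):=\min\{s,1/s\}$, with $\kappa(0)=0$. We repeatedly use $\kappa(1/s)=\kappa(s)$ and $\kappa(st)\ge\kappa(s)\kappa(t)$.

**Lemma 1.** *Let $0<\zeta\le1$.*

*(a) A procedure $\mathrm{Duel}_\zeta(f,g)$ uses $O(\zeta^{-2})$ labels and returns $h\in\{f,g\}$ with*
$$\mathbb E\,\varepsilon(h)\le b+\zeta\min\{d,b^2/d\},$$
*where $b=\min\{\varepsilon(f),\varepsilon(g)\}$ and $d=d(f,g)$.*

*(b) For a finite set $S$ of models, a procedure $\mathrm{Select}_\zeta(S)$ uses $O(|S|\zeta^{-2})$ labels and returns $h\in S$ with*
$$\mathbb E\,\varepsilon(h)\le b_S+\zeta\min\{b_S,\operatorname{diam}S\},\qquad b_S:=\min_{f\in S}\varepsilon(f).$$

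The term $\min\{d,b^2/d\}=b\,\kappa(d/b)$ is non-decreasing in $b$, and is read as 0 if $bd=0$.

**Balancing along a chain** By Dilworth's theorem [14], a finite partial order of width $W$ can be partitioned into $W$ chains. For a chain $Q$, define

$$\sigma_Q:=\min_{q\in Q}\ \max\Big\{D(q),\ \max_{r\in Q,\,r\le q}\big(d(f_q,f_r)-D(r)\big)\Big\}>0.$$

The *anchor* $g_Q$ is the model $f_q$ at a minimizer $q$. For $x>0$, let $Q[x]$ be the model at the least $r\in Q$ with $D(r)\le x$, if there is one. None of these objects requires labels.

**Lemma 2.** *Let $p\in Q$.*

*(a) $\sigma_Q\le D(p)+2\overline E(p)$ and $\varepsilon(g_Q)\le2D(p)+\overline E(p)+\sigma_Q\le3(D(p)+\overline E(p))$.*

*(b) If $x\ge D(p)$, then $Q[x]$ exists and $\varepsilon(Q[x])\le x+\overline E(p)$.*

*(c) If $x\ge\sigma_Q$, then $Q[x]$ exists and $d(g_Q,Q[x])\le x+\sigma_Q$.*

## 4 Balancing with target labels

Subsection 4.1 states the optimal factor. Subsection 4.2 describes the two steps that attain it. Subsection 4.3 refines the width for a given function $D$. All proofs are in the supplementary material.

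### 4.1 The optimal oracle factor

**Definition 1** (Limiting curve). *For $u\in[0,1]$, let $\theta\mapsto\omega_\theta(u)$ be the piecewise linear function on $[0,\infty)$ that equals $u^k$ at each integer $k$, with $0^0=1$. Set*

$$\Psi(\theta):=1+\max_{0\le u\le1/2}(1-2u)\,\omega_\theta(u).$$

Maximizing a quadratic gives

$$\Psi(\theta)=2-\theta\quad(0\le\theta\le\tfrac23),\qquad \Psi(\theta)=1+\frac{(2-\theta)^2}{8\theta}\quad(\tfrac23\le\theta\le1).$$

For example, $\Psi(1)=9/8$, and the definition gives $\Psi(2)=28/27$. As a maximum of convex functions, $\Psi$ is convex. It decreases strictly from 2 to 1. Hence the *gain* $\Gamma:=2-\Psi$ is concave and increasing, and

$$\tfrac23\min\{1,\theta\}\le\Gamma(\theta)\le\min\{1,\theta\},\qquad\Gamma(k)\ge1-2^{-k}\quad(k\in\mathbb N).\tag{4}$$

**Theorem 1.** *For all $P$ and $n$,*

$$R(P,n)\ \ge\ \Psi(n/N)-1/N.\tag{5}$$

*For every $\gamma\in(0,1)$ there is a constant $C_\gamma$, depending only on $\gamma$, such that for all $P$ and all $n\ge C_\gamma W$, Algorithm 1 shows*

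$$R(P,n)\ \le\ 2-(1-\gamma)\,\Gamma(n/N)\ \le\ \Psi(n/N)+\gamma\min\{1,n/N\}.\tag{6}$$

Thus $2-R(P,n)=(1+o(1))\,\Gamma(n/N)$ as $n/W\to\infty$, uniformly over all partial orders. A budget of order $W$ cannot be avoided.

**Theorem 2.** *If $n<W-1$, then $R(P,n)=\infty$. Moreover, $R(P,W-1)\le6W$.*

Table 1 collects the consequences. In particular, the order assumption gives a label-free guarantee only for chains. On an $\ell\times\ell$ grid, balancing one weight after the other cannot be justified by Eq. (2) alone, since every finite factor needs $\ell-1$ labels.

*Table 1: Labels needed for a given factor. The last two rows are for $W/N\to0$.*

| Factor $C$ | Smallest budget |
|---|---|
| some finite factor | exactly $W-1$ |
| any $C\ge2$ | between $W-1$ and $C_{1/2}W+1$ |
| $4/3\le C<2$ | $(2-C+o(1))\,N$ |
| $1<C<2$ | $(\Psi^{-1}(C)+o(1))\,N$ |

### 4.2 Scanning and repairing

Let $1/\beta\ge12$ be an integer and $0<\theta\le1/\beta$. Put

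$$\lambda:=(\beta/20000)^2,\qquad\zeta_0:=\lambda\beta^4/81,\qquad\zeta:=\beta/(5\cdot10^6).$$

The procedures below are unchanged if $L$, $D$ and $E$ are multiplied by a common factor. In their analysis we may therefore take $\rho=1$.

**Scanning a chain** Write $g=g_Q$ and $\sigma=\sigma_Q$. The procedure $\mathrm{Scan}(Q)$ has four steps.

1. Let $S_0$ consist of $g$ and those models $Q[j\beta\sigma]$, $1\le j\le\lceil1/(\beta\lambda)\rceil$, that exist and lie within distance $6\sigma/\lambda$ of $g$.
2. Put $x_j:=(1+\beta)^j\sigma$ for $j\ge0$. Let $F$ be the set of models $Q[x_j]$ with $d(g,Q[x_j])\ge\beta x_j$. List its elements by decreasing distance from $g$.
3. Draw $\xi$ uniformly from $[0,1)$. For the $i$-th model $f\in F$, draw $\lfloor i\theta+\xi\rfloor-\lfloor(i-1)\theta+\xi\rfloor$ scores $Z(g,f)$. The model *raises an alarm* if one of them exceeds $-1+\beta$.
4. Let $S$ consist of $S_0$ and the first $6\beta^{-6}$ models that raise an alarm, or all of them if there are fewer. Return $\mathrm{Select}_{\zeta_0}(S)$.

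Each model in $F$ receives $\lfloor\theta\rfloor$ or $\lceil\theta\rceil$ scores, with mean $\theta$. The procedure uses at most $\theta|Q|+O_\beta(1)$ labels.

**Lemma 3.** *Let $\rho=1$ and $p^*\in Q$. Put $h=\mathrm{Scan}(Q)$, $z=\min\{2,b_S\}$ and $G=\mathbb E[2-z]$. Then*

$$G\ge(1-6\beta)\,\Gamma(\theta),\qquad\mathbb E[\varepsilon(h)-z]\le2\beta G+2\sqrt{\lambda\,\kappa(\sigma)}.$$

The curve arises as follows. Up to small errors, if the anchor has error $2-2u$, then each score of the oracle's model fails to raise an alarm with probability at most $u$. Missing that model costs $1-2u$.

**Repairing a comparison** The procedure $\mathrm{Repair}(h,\mathcal C,\tau,w)$ takes a model $h$, a group $\mathcal C$ of chains, a scale $\tau\ge0$ and a rate $w\in(0,1]$. If $\tau=0$, it returns $h$. Otherwise it proceeds as follows.

1. Draw $x=\tau\exp(J)$, where $J$ has density $\frac14\exp(-|j|/2)$ on $\mathbb R$.
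2. Choose $\lceil w|\mathcal C|\rceil$ chains of $\mathcal C$ uniformly without replacement. Let $f$ be the output of $\mathrm{Select}_{1/20}$ on those of their models $Q[x]$ that exist.
3. If $f$ exists and $x/100\le d(h,f)\le100x$, return $\mathrm{Duel}_{\zeta w}(h,f)$. Otherwise return $h$.

**Lemma 4.** *Let $\rho=1$, and let $\mathcal C$ contain the chain of $p^*$. Put $b=\varepsilon(h)$ and $k=\sqrt{\kappa(\tau)}$. Let $\Delta$ be the error of the repaired model minus $b$, with positive and negative parts $\Delta_\pm$. Then*

$$\mathbb E\Delta_+\le100\,\zeta w\,(6k+3|b-2|),\qquad\mathbb E\Delta_-\ge\frac{w}{4000}\,(k-2|b-2|).$$

The same unobservable quantity $k$ controls the loss and the gain, but only the loss carries the small factor $\zeta$. This is why the tournament can preserve a gain as small as $n/N$.

**Finitely many unlabeled inputs** Suppose $L\le1$, and run Algorithm 1 on the empirical distribution of $t$ fresh target inputs. Let $\eta$ be the largest deviation between the empirical and true errors of the $N$ models. The empirical instance satisfies Eq. (2) with $E+\eta$ in place of $E$. So the guarantee (6) holds with an additional error of at most $3\mathbb E\eta$, and Hoeffding's lemma gives $\mathbb E\eta\le\sqrt{\log(2N)/(2t)}$.

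### 4.3 The width for a given domain distance

Since $D$ is observable, one can ask whether a particular tuning problem needs labels.

**Definition 2** (Effective width). *For $K\ge1$, call $p,q\in P$ linked if some $r\le p,q$ satisfies $D(r)\le K\max\{D(p),D(q)\}$. Let $W_K$ be the largest size of a set in which no two distinct elements are linked.*

Comparable elements are linked, so $W_K\le W$.

**Theorem 3.** *Fix $P$, $D$ and $K\ge1$.*

*(a) Without labels, one can compute at most $W_K$ models, one of which has error at most $(2K+2)\rho$. Hence $O(W_K)$ labels give the factor $3K+3$.*

*(b) On instances whose known term is a positive multiple of $D$, every rule with budget $n$ has factor at least $K\,(1-(n+1)/W_K)$.*

Consider the grid $\{1,\dots,\ell\}^m$. If $D(p)=\sum_kD_k(p_k)$ with $D_k\ge0$, the coordinatewise minimum links any two points with $K=2$. The factor 6 then needs no labels, for any number of penalties.

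If instead $D(p)=2^{-(p_1+\dots+p_m)}$, take the points whose coordinates are multiples of $\lfloor\log_2K\rfloor+1$ and have a fixed sum. No two of them are linked. For fixed $m$, every constant factor therefore needs $\Omega(\ell^{m-1})$ labels.

## 5 Hard instances in distance-regularized domain adaptation

Eq. (2) says nothing about how the models were trained. Knowing this does not remove the lower bounds.

**Proposition 1.** *Let $P\subset[0,\infty)^m$ be ordered coordinatewise. The lower bounds of Theorems 1–3 remain true under all of the following restrictions:*

- *labels are binary and deterministic, and the loss is the 0-1 loss;*
- *source and target have disjoint supports and share one labeling function;*
- *each $f_p$ is an exact minimizer of Eq. (1), where each $\Omega_k$ is the absolute difference between the source and target means of one feature;*
- *$D$ and $E$ are given by Eq. (3);*
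- *the rule knows $\Phi$, $\mathcal G$ and the labeled source distribution.*

## 6 Conclusion and future work

The balancing principle lets a constant number of target labels serve an entire chain of configurations, and it loses exactly a factor 2 in doing so. Below 2, the length of the chains matters again, at the rate given by $\Psi$. Two tasks remain: to find the exact factor when $n/W$ is bounded, and to reach the factor 2 with a practical constant in the budget.

## Broader impact

The results can help to decide whether a tuning problem needs annotated target data. They compare with a bound that may itself be large, so they do not certify that a deployed model is accurate.

---

# Supplementary material

## A Comparisons and anchors

*Proof of Lemma 1.* (a) If $d=0$, the errors are equal and we return either model. Otherwise draw $M=4+\lceil256/\zeta^2\rceil$ scores $Z(f,g)$. Return $g$ if their sum is positive, and $f$ otherwise.

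Let $\mu$ be the mean score. Convexity gives $\mathbb E\exp(sZ)\le\cosh s+\mu\sinh s$, and the infimum of the right side over $s$ is $\sqrt{1-\mu^2}$. By Chernoff's bound, the worse model is returned with probability at most $(1-\mu^2)^{M/2}$. This mistake costs $|\mu|d$. The triangle inequality $d\le2b+|\mu|d$ gives

$$(1-|\mu|)\,d\le2b.\tag{7}$$

Hence $(1-\mu^2)^2\le16\min\{1,b^2/d^2\}$. Also $|\mu|(1-\mu^2)^{(M-4)/2}\le(M-4)^{-1/2}\le\zeta/16$. Multiplying these two bounds proves (a).

(b) Run a knockout tournament, with duels of accuracy $\zeta2^{-r/4}/12$ in round $r\ge1$. Round $r$ has at most $|S|2^{1-r}$ duels, so the total cost is $O(|S|\zeta^{-2})$. The accuracies sum to at most $\zeta/2$. Apply (a) along the branch from a best model to the final. The winner's expected error is at most $\exp(\zeta/2)\,b_S\le(1+\zeta)b_S$. It is also at most $b_S+\zeta\operatorname{diam}S$. ∎

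*Proof of Lemma 2.* For $r\le p$, the triangle inequality gives $d(f_p,f_r)\le D(p)+D(r)+2\overline E(p)$. This bounds $\sigma_Q$. Write $g_Q=f_q$. If $p\le q$, then $d(g_Q,f_p)\le D(p)+\sigma_Q$, and we add $\varepsilon(f_p)$. If $p>q$, then $\varepsilon(g_Q)\le D(q)+\overline E(p)\le\sigma_Q+\overline E(p)$. This proves (a).

In (b), the index of $Q[x]$ is at most $p$, and Eq. (2) applies. In (c), it is at most $q$ because $D(q)\le\sigma_Q\le x$, and the definition of $\sigma_Q$ applies. ∎

## B Scanning a chain

*Proof of Lemma 3.* Write $D^*=D(p^*)\le1$ and $b=\varepsilon(g)$. Lemma 2 gives $\sigma\le2$ and $b\le\min\{3,2+\sigma\}$.

**The case $\sigma\ge\lambda$.** Take $j=\lceil D^*/(\beta\sigma)\rceil\le\lceil1/(\beta\lambda)\rceil$. The model $Q[j\beta\sigma]$ has error at most $1+\beta\sigma\le1+2\beta$. Its distance from $g$ is at most $6\le6\sigma/\lambda$, so it belongs to $S_0$. Thus $z=b_S\le1+2\beta$ and $G\ge1-2\beta$. Lemma 1(b) gives $\mathbb E[\varepsilon(h)-z]\le2\zeta_0\le2\beta G$. Both claims follow.

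From now on let $\sigma<\lambda$. Note that $\lambda\le\beta$.

**Alarms.** For $f\in F$, put $d_f=d(g,f)$. By construction and Lemma 2(c), each $f$ has an index $j$ with $\beta x_j\le d_f\le2x_j$, and distinct models have distinct indices. Therefore

$$\sum_{f\in F}\kappa(d_f)\le\frac1\beta\sum_j\kappa(x_j)\le\frac{2(1+\beta)}{\beta^2}\le\frac3{\beta^2}.\tag{8}$$

Since $d_f\le b+\varepsilon(f)$, the non-negative variable $1+Z(g,f)$ has mean at most $2b/d_f\le6/d_f$. Markov's inequality gives

$$\mathbb P\big(Z(g,f)>-1+\beta\big)\le\frac6\beta\min\{1,1/d_f\}.\tag{9}$$

**The gain.** If $b\le1+4\beta$, then $G\ge1-4\beta$ and the first claim holds. Suppose $b>1+4\beta$, and put $t=(2-b)_+\le1-4\beta$.

Let $j\ge0$ be least with $x_j\ge D^*$. Then $x_j\le D^*+\beta$. By Lemma 2 and the triangle inequality, $f^\circ:=Q[x_j]$ satisfies

$$\varepsilon(f^\circ)\le1+\beta,\qquad3\beta\le d(g,f^\circ)\le1+2\beta.$$

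As $x_j\le3$, we have $f^\circ\in F$. Since $0\le b-1-\beta\le1$, its mean score satisfies

$$\mu\ge\frac{b-1-\beta}{1+2\beta}\ge b-1-3\beta.$$

Let $v$ be the probability that one score of $f^\circ$ is at most $-1+\beta$. Then $\mu\le1-2v+\beta$, so $v\le t/2+2\beta\le1/2$.

The model $f^\circ$ raises an alarm with probability $1-\omega_\theta(v)$. Both $\omega_\theta(u)$ and $(1-\omega_\theta(u))/(1-u)$ are non-decreasing in $u$, the latter being an average of sums $1+u+\dots+u^{k-1}$. Hence

$$1-\omega_\theta(v)\ge1-\omega_\theta(t/2+2\beta)\ge(1-4\beta)\big(1-\omega_\theta(t/2)\big).$$

Each model $f$ listed before $f^\circ$ receives at most $1/\beta$ scores. It has $d_f\ge3\beta$, so $\min\{1,1/d_f\}\le\kappa(d_f)/(3\beta)$. Condition on $\xi$ and on the scores of $f^\circ$. By Eqs. (8) and (9), the expected number of earlier alarms is at most $6\beta^{-5}$. They reach the limit $6\beta^{-6}$ with probability at most $\beta$. Therefore

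$$\pi:=\mathbb P(f^\circ\in S)\ge(1-5\beta)\big(1-\omega_\theta(t/2)\big).$$

We always have $2-z\ge t$, and $2-z\ge1-\beta$ when $f^\circ\in S$. Thus

$$G\ge(1-\beta)\big(t+(1-t)\pi\big)\ge(1-6\beta)\big(1-(1-t)\,\omega_\theta(t/2)\big)\ge(1-6\beta)\,\Gamma(\theta).$$

**The loss.** Since $b_S\le3$,

$$\min\{b_S,\operatorname{diam}S\}\le\frac{12\sigma}\lambda+3\sum_{f\text{ raises an alarm}}\min\{1,d_f\}.$$

Each model receives $\theta$ scores on average, and $\min\{1,d_f\}\min\{1,1/d_f\}=\kappa(d_f)$. By Eqs. (8) and (9), the right side has expectation at most $12\sigma/\lambda+54\theta/\beta^3$. Eq. (4) and $\theta\le1/\beta$ give $\Gamma(\theta)\ge\frac23\beta\theta$. Lemma 1(b) and the choice of $\zeta_0$ now yield

$$\mathbb E[\varepsilon(h)-b_S]\le\sigma+\beta\Gamma(\theta)\le\sigma+2\beta G.$$

Finally, $b_S-z\le\sigma$ because $b_S\le2+\sigma$, and $\sigma\le\sqrt{\lambda\kappa(\sigma)}$ because $\sigma<\lambda<1$. ∎

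## C Repairs and the upper bound

For $b>0$, $\tau\ge0$ and $k=\sqrt{\kappa(\tau)}$, we have

$$b\,\kappa(\tau/b)\le b\sqrt{\kappa(\tau/b)}\le6k+3|b-2|.\tag{10}$$

Indeed, $\kappa(\tau/b)\le3\kappa(\tau)$ for $b\in[3/2,3]$, and $b\le3|b-2|$ for all other $b$.

*Proof of Lemma 4.* The case $\tau=0$ is immediate, so let $\tau>0$.

If $b=0$, Lemma 1(a) gives $\mathbb E\Delta_+=0$. Let $b>0$. If a duel takes place, the conditional expectation of $\Delta_+$ is at most

$$\zeta w\,b\,\kappa(d(h,f)/b)\le100\,\zeta w\,b\,\kappa(x/b).$$

Since $\kappa(x/\tau)\kappa(x/b)\le\kappa(\tau/b)$,

$$\mathbb E\,\kappa(x/b)=\int_0^\infty\frac{\sqrt{\kappa(x/\tau)}}4\,\kappa(x/b)\,\frac{dx}x\le\sqrt{\kappa(\tau/b)}\int_0^\infty\frac{\sqrt{\kappa(x/b)}}4\,\frac{dx}x=\sqrt{\kappa(\tau/b)}.$$

Eq. (10) gives the first claim.

As $k\le1$, the second claim is trivial unless $b\in[3/2,3]$. Consider the interval

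$$I=\big[D(p^*)+\tfrac1{20},\ D(p^*)+\tfrac1{10}\big]\subset\big[\tfrac1{20},\tfrac{11}{10}\big].$$

Its logarithmic length is at least $\log(22/21)$, and $\kappa(x/\tau)\ge\kappa(\tau)/20$ on it. Hence $\mathbb P(x\in I)\ge k\log(22/21)/(4\sqrt{20})\ge k/400$. Independently, the chain of $p^*$ is chosen with probability at least $w$.

When both events occur, Lemma 2(b) provides a candidate with error at most $1.1$. By Lemma 1(b) and Markov's inequality, $\varepsilon(f)\le5/4$ with probability at least $1/2$. In that case $d(h,f)\in[1/4,17/4]$, so the duel takes place. Its winner has expected error at most $(1+\zeta)\cdot5/4\le b-1/5$. Multiplying these estimates gives $\mathbb E\Delta_-\ge wk/4000$. ∎

*Proof of Theorem 1, upper bound.* **Labels.** Round $r$ of Algorithm 1 has at most $W2^{1-r}$ merges, each involving at most $2^r$ chains. A merge costs $O_\beta(2^{r/2}+2^{3r/4})$ labels. Including the initialization, the algorithm uses at most $\theta N+c_\beta W$ labels, where $c_\beta$ depends only on $\beta$.

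**Error.** Let $\rho=1$, and let $Q$ be the chain containing $p^*$. Consider the random sequence that starts with

$$2,\qquad z,\qquad\varepsilon(\mathrm{Scan}(Q)),$$

and then lists the error after each repair and each merging duel of the group containing $Q$. Its last term is $\varepsilon(\hat f)$. Let $U$ be its expected total increase and $V$ its expected total decrease. Both are finite, since there are finitely many models. We have

$$2-\mathbb E\,\varepsilon(\hat f)=V-U,\qquad V\ge G,$$

and every term $b$ of the sequence satisfies $\mathbb E|b-2|\le U+V$.

Let $\tau_r$ be the scale passed to this group's repair in round $r$, with $\tau_r=0$ if the group is not merged. Put $\tau_0=\sigma_Q$, $w_0=1$ and

$$A:=\sum_{r\ge0}w_r\,\mathbb E\sqrt{\kappa(\tau_r)}.$$

We apply the lemmas conditionally on the past, and use $\sum_rw_r\le7$. The second bound of Lemma 4 gives $4000V\ge A-14(U+V)$, so

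$$A\le4014\,(U+V).\tag{11}$$

The increase from $z$ to $\varepsilon(\mathrm{Scan}(Q))$ is bounded by Lemma 3. The increases in repairs are bounded by Lemma 4. Those in merging duels are bounded by Lemma 1(a) and Eq. (10). Together,

$$U\le2\beta G+2\sqrt\lambda\,A+101\,\zeta\,\big(6A+21(U+V)\big).$$

By Eq. (11) and the choice of $\lambda$ and $\zeta$, this gives $U\le2\beta V+\beta(U+V)$. Hence $U\le4\beta V$, and

$$2-\mathbb E\,\varepsilon(\hat f)\ge(1-4\beta)\,G\ge(1-10\beta)\,\Gamma(\theta).$$

**Parameters.** Take $\beta=1/\lceil12/\gamma\rceil$, $C_\gamma=c_\beta/\beta$ and $\theta=\min\{(1-\beta)n/N,\,1/\beta\}$. For $n\ge C_\gamma W$, at most $n$ labels are used. Moreover, $\Gamma(\theta)\ge(1-\beta)\Gamma(n/N)$. This follows from concavity if $\theta<1/\beta$, and from Eq. (4) otherwise. This proves the first inequality of Eq. (6), and Eq. (4) gives the second. ∎

## D Lower bound for the limiting curve

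*Proof of Theorem 1, lower bound.* **The instances.** Number the elements of $P$ as $1,\dots,N$ along a linear extension. Fix $\delta\in(0,1)$ and a rational $u\in(0,1/2)$. Let $M$ be a large integer with $uM\in\mathbb N$, and put $a_p=a\delta^p$.

The target domain consists of disjoint blocks $A_p$ and $B_p$, each with $M$ points. Points of $A_p$ have mass $a_p/M$, and points of $B_p$ have mass $(1-u)a_p$. The constant $a$ makes the total mass 1. Use the 0-1 loss and set

$$f_p=\mathbf 1_{A_p},\qquad D(p)=(1+2\delta)\,a_p.$$

A labeling has *type $p$* if it equals 1 on exactly $(1-u)M$ points of $A_p$, on one marked point of $B_p$, and nowhere else. For such a labeling, $\varepsilon(f_p)=a_p$. Every earlier $r$ has $\varepsilon(f_r)=a_r+2(1-u)a_p\le D(r)$. So Eq. (2) holds with $E=0$ on $\{r\le p\}$ and $E=1$ elsewhere, and $\rho\le(1+2\delta)a_p$.

**No predictor does much better than $f_p$.** Fix the internal randomness of a rule, and let $h$ be its output on a uniformly random labeling of type $p$. Given the queries and answers, put

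$$s(x)=2\,\mathbb P\big(l_T(x)=f_p(x)\mid\text{queries and answers}\big)-1.$$

The conditional expectation of $\varepsilon(h)-a_p$ is the sum of $p_T(x)s(x)$ over the points where $h\ne f_p$.

For large $M$, we have $s(x)\ge\mu:=1-2u-2n/M>0$, with two possible exceptions. The first is the queried points of $A_p$, which have total mass at most $na_p/M$. The second is the marked point if it has been queried, which happens with probability at most $n/M$. On these points $s\ge\mu-2$. Therefore

$$\mathbb E\,\varepsilon(h)\ge a_p+\mu\,\mathbb E\,d(h,f_p)-4na_p/M.\tag{12}$$

**The run with all answers zero.** Suppose this run queries $n_p$ distinct points of $A_p$ and returns $h_0$. Then $\sum_pn_p\le n$. Under type $p$, it is the actual run with probability $u^{n_p}+o(1)$ as $M\to\infty$, uniformly over rules.

All but at most one $p$ satisfy $d(h_0,f_p)\ge(1-\delta)a_p$. Indeed, if $q$ violates this inequality, then $h_0=1$ on a part of $A_q$ of mass greater than $\delta a_q$. Every later $p$ then has $d(h_0,f_p)>\delta a_q\ge a_p$.

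The function $\theta\mapsto\omega_\theta(u)$ is convex and non-increasing, so $N^{-1}\sum_pu^{n_p}\ge\omega_{n/N}(u)$. Averaging Eq. (12) over a uniform type $p$ gives

$$\mathbb E\,\frac{\varepsilon(h)}{a_p}\ge1+(1-\delta)(1-2u)\,\omega_{n/N}(u)-\frac1N-o(1).$$

The same bound holds after averaging over the rule's randomness, so it bounds $(1+2\delta)R(P,n)$ from below. Let $M\to\infty$, then $\delta\to0$, and take the supremum over $u$. ∎

## E Width and effective width

*Proof of Theorem 3.* (a) Define the observable quantity

$$\hat E(p):=\tfrac12\max_{r\le p}\big(d(f_p,f_r)-D(p)-D(r)\big)_+\le\overline E(p).$$

Go through $P$ in increasing order of $D+\hat E$, and keep each element that is not linked to one kept earlier. At most $W_K$ elements are kept. Some kept $q$, possibly $p^*$ itself, is linked to $p^*$ and has $D(q)+\hat E(q)\le\rho$. If $r$ witnesses the link, then

$$\varepsilon(f_q)\le d(f_q,f_r)+\varepsilon(f_r)\le D(q)+2\hat E(q)+2D(r)+\overline E(p^*).$$

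If $D(q)\ge D(p^*)$, this is at most $(2K+1)\rho+\rho$. Otherwise it is at most $2\rho+2K\rho$. Applying $\mathrm{Select}_{1/2}$ gives the factor $3K+3$.

(b) Let $F$ be a set of $W_K$ pairwise unlinked elements. The target domain has one point $x_p$ for each $p\in F$, of mass $cKD(p)$, where $c$ normalizes. The labeling of type $p$ is $l_p=\mathbf 1_{\{x_p\}}$, and the known term is $cD$.

Given $r\in P$, suppose some $p\in F$ satisfies $r\le p$ and $D(r)\le KD(p)$. Then $p$ is the only element of $F$ above $r$, since $r$ would otherwise witness a link. In this case put $f_r=l_p$. If there is no such $p$, put $f_r=0$.

Under $l_p$, each $r\le p$ has either $f_r=l_p$, or $f_r=0$ and $D(r)>KD(p)$. In both cases $\varepsilon(f_r)\le cD(r)$. Taking $E=0$ on $\{r\le p\}$ and $E=1$ elsewhere gives $\rho\le cD(p)$.

Fix the rule's randomness. The run with all answers zero is the actual run for at least $W_K-n$ types. Let $h_0$ be its output, and let $x_q$ be a heaviest point with $h_0(x_q)=1$, if there is one. For every other type $p$, the predictor $h_0$ errs either at $x_p$ or at a point at least as heavy. Its error is then at least $cKD(p)\ge K\rho$. This covers at least $W_K-n-1$ types. Averaging over types and over the rule's randomness proves (b). ∎

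*Proof of Theorem 2.* Let $F$ be an antichain of size $W$. Put $D(r)=1$ if $r\ge p$ for some $p\in F$, and $D(r)=K+1$ otherwise. Any common lower bound of two distinct elements of $F$ has $D=K+1$, so $W_K=W$. For $n\le W-2$, Theorem 3(b) gives $R(P,n)\ge K/W$, and $K$ is arbitrary.

For the upper bound, run a knockout tournament on the $W$ anchors. In a match between $f$ and $g$ at positive distance $d$, draw one score and keep $g$ with probability $(1+Z(f,g))/2$. In the notation of Eq. (7), the winner has expected error $b+|\mu|d(1-|\mu|)/2\le2b$. There are $W-1$ matches in $\lceil\log_2W\rceil$ rounds. By Lemma 2(a), some anchor has error at most $3\rho$. The factor is therefore at most $3\cdot2^{\lceil\log_2W\rceil}\le6W$. ∎

## F Realization by exact minimizers

*Proof of Proposition 1.* Each construction in Sections D and E uses finitely many labelings. Denoting its known term by $D$, it satisfies $d(f_r,l)\le D(r)$ whenever $r\le\operatorname{type}(l)$.

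Mix its target distribution with the uniform distribution on a new interval, on which all models and labelings vanish. Rescale $D$ along with the old masses. Queries in the interval carry no information, so the lower bounds are unchanged. Give the interval enough weight that it contains, for each $r$, a set $I_r$ of mass $D(r)$.

Let the source distribution be uniform on a further disjoint interval, with label 0. For small $s>0$, choose source sets $J_r$ of mass $s\|r\|_2^2/2$. Let $H$ be the largest coordinate occurring in $P$. The representation $\phi_r$ has two kinds of features.

- *Binary features.* On the target domain these are $f_r$, $f_r+\mathbf 1_{I_r}$ and all labelings of type $\ge r$, padded to a common number by copies of $f_r$. On the source domain they all equal $\mathbf 1_{J_r}$.
- *Penalized features.* For $k=1,\dots,m$, the $k$-th of these is 0 on the source domain and $s(H-r_k)$ on the target domain.

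Let $\Phi=\{\phi_r:r\in P\}$, and let $\mathcal G$ consist of the projections onto binary features. For the weight vector $p$, the representation $\phi_r$ and any $g\in\mathcal G$, the objective (1) equals

$$s\big(\tfrac12\|r\|_2^2-\langle p,r\rangle+H\|p\|_1\big).$$

It is minimized at $r=p$, so $f_p$, extended to the source domain as above, is a minimizer.

All binary features of $\phi_r$ agree on the source domain. Their largest target distance from $f_r$ is $D(r)$, so the disparity discrepancy is exactly $D(r)$. If the true labeling has type $p\ge r$, it is one of these features on the target domain, and Eq. (3) gives $E(r)=s\|r\|_2^2$. Thus $\rho\le D(p)+smH^2$.

Neither $\Phi$, $\mathcal G$ nor the source data depend on the true labeling. The previous proofs therefore apply, and we let $s\to0$. ∎

## G Discussion of risks and limitations

**Size of the constants** The constant $C_\gamma$ obtained here is far too large for practical use, and we report no experiments. The procedures of Theorems 2 and 3 are much simpler than Algorithm 1.

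**Range of the domain distance** The hard instances of Theorem 1 let $D$ range over many scales, and this is necessary. Suppose $\max D/\min D\le2^k$ with $k\ge1$. Apply $\mathrm{Select}_\gamma$ to the models $Q[(1+\gamma)^j\min D]$, $j\ge0$, of all chains. By Lemma 2(b), this gives the factor $(1+\gamma)^2$ with $O(Wk/\gamma^3)$ labels.

**Nature of the guarantee** The factors bound an expectation over the rule's randomness, in the worst case over instances. If Eq. (2) holds only with high probability over the training data, the upper bounds hold on that event. The representation classes in Proposition 1 are built for the purpose, and particular architectures may allow better factors.
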